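# Steer-to-Compute: One Small Steering Vector Programs Threshold Circuits into a Wide Random Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering-based detectors add one vector to all hidden states at one layer of a frozen language model. Such a vector is usually understood to amplify distinctions that the model already represents. We show that it can install a new computation. Our setting is a transformer whose blocks above the steering layer keep their Gaussian initialization, whose rotary base is large relative to the text length, and whose start token is linearly identifiable. For any threshold circuit that fits within its depth and number of heads, we construct one vector that makes the frozen blocks evaluate the circuit with high probability. Up to logarithmic factors, the hidden dimension $d$ need only be polynomial in the depth, head count and circuit weights, and the vector's relative norm is $d^{-1/2}$ times such a polynomial. With enough heads, the vector also dictates the next token through the frozen unembedding. The exponent $1/2$ is sharp at fixed depth and subpolynomial problem size: for any larger exponent, no steering vector changes the output distribution appreciably. As a consequence, an untrained observer can match every detector computed by a small threshold circuit, for any pair of text distributions. The results concern expressive power, not gradient training.

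## 1 Introduction

Activation steering modifies a frozen model by adding a fixed vector to its hidden states [3, 4]. Liang and Li [1] recently used it to detect machine-generated text. Their method, Steer-to-Detect (S2D), trains such a vector inside an observer model and applies a calibrated linear test to the pooled representation.

The intervention is very restricted. It acts at one layer, is identical at every position, and does not depend on the text. What it can achieve remains unexplained, since the Type-II guarantee in [1] compares two tests that use the same steering vector. Liang and Li attribute the gain to amplification of structure already present in the observer, and suggest judging observers by their class overlap before steering. They also find that the learned vector is nearly orthogonal to every vocabulary direction. These observations lead to our question: ***Is a steering vector limited to amplifying what a frozen model represents, or can it carry a computation of its own, and how large must it be to do so?***

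**Our Contributions.** We answer this question for transformers whose blocks above the steering layer are random, so that they contain no learned structure. The blocks have RMS normalization, causal multi-head rotary attention and gated MLPs, at the standard initialization scale. We assume a sufficiently large rotary base and a linearly identifiable start token.

- **Simulation.** One explicit vector makes $L$ frozen blocks with $H$ heads evaluate any threshold circuit of depth $L-1$ and width $H-2$ (Theorem 3.1). Up to logarithms, its relative norm is $d^{-1/2}$ times a polynomial in $H$, $L$ and the circuit weights. With one more block and enough heads, no trained readout is needed (Theorem 3.2).
- **A sharp exponent.** At fixed depth, every vector of relative norm below $d^{-1/2}$, divided by a polynomial in $H$ and logarithms, leaves the model almost unchanged (Theorem 3.3). For subpolynomial problem sizes, steering therefore passes from no control to full circuit control at exponent $1/2$ (Corollary 3.4).
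- **Detection.** For arbitrary text distributions, some steering vector and readout match the most powerful small-circuit test, up to calibration error (Corollary 3.5). This can happen even when the standardized class-mean gap of every unsteered linear probe is exponentially small (Appendix B).

### 1.1 Related Works

**Steering and Its Theory.** Steering was used for hallucination detection in [2], before S2D. Subramani et al. [3] found empirically that one vector can force a model to produce a given sentence. Bhattarai and Alhanai [5] report that separability predicts steerability in trained models. Theoretical work has studied the effect of steering strength on token probabilities [6], and the relation between activation shifts and weight updates [7]. The advantage of one learned query over mean pooling in a single attention layer is established in [8, 9].

**Expressivity of Frozen Networks.** The closest results concern frozen transformers with richer controls. Hsu and Lai [10] prove universal approximation for random transformers with a chosen soft prompt. Liu, Andoni and Hsu [11] obtain universal attention-only transformers by choosing the embedding layers, following the experiments of [12]. Prompt universality for designed weights appears in [13, 14]. Random networks are also expressive when all their normalization parameters or biases are tuned [15, 16], and an additive input can reprogram a random two-layer network for a simple data model [17]. We add no token, change no weight, and use one perturbation of vanishing relative norm. To our knowledge, neither circuit simulation nor its norm threshold has been established for this control.

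**Ideas We Borrow.** Constant queries and keys produce positional attention under rotary encoding [18]. A head can switch off by attending to the start token, known as the attention sink [19]. The scale $d^{-1/2}$ is familiar from adversarial examples in random networks, where the perturbation depends on the input [20]. We use Gaussian conditioning in the spirit of [21], and track Gaussian width through layers in the spirit of [22].

## 2 Our Method: Steer-to-Compute

**Problem Formulation.** A text $x$ consists of a start token at position $0$, followed by $T$ tokens from a vocabulary $\mathcal V$. Human and machine texts have arbitrary distributions $\mathbb P_0$ and $\mathbb P_1$. We test $x\sim\mathbb P_0$ against $x\sim\mathbb P_1$ using a frozen observer.

### 2.1 Method Overview

We turn each attention head into a logic gate. The head attends to a prescribed position when the gate fires, and to the start token otherwise. In the second case it writes a known direction into the residual stream, where the next block can read it.

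A small vector can enforce this behavior because alignment is amplified. A hidden state of unit norm has inner product of order one with a Gaussian query direction. A vector of norm $\delta$ aligned with that direction has inner product $\delta\sqrt d$. Query directions of different heads are nearly orthogonal, so one vector can address all heads at once.

### 2.2 Representation Extraction and Steering

The layers below the steering point are fixed and causal, and may be trained. They produce states $e_0,\dots,e_T\in\mathbb R^d$, where $e_0$ does not depend on the text. Steering sets $h_t^0=e_t+\mathbf v$ for every $t$.

Above this point are $L$ blocks, each with $H$ heads of dimension $p=d/H$. Write $\bar h=h/\|h\|$. For $l=0,\dots,L-1$, block $l$ computes

$$
\mathrm{att}_{l,i}(t,\cdot)=\operatorname*{softmax}_{0\le s\le t}\frac{\langle Q_{l,i}\bar h_t^l,\ R_{s-t}K_{l,i}\bar h_s^l\rangle}{\sqrt p},
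\qquad
y_{l,i}(t)=\sum_{s\le t}\mathrm{att}_{l,i}(t,s)\,\bar h_s^l,
$$

$$
z_t^l=h_t^l+\sum_{i=1}^H O_{l,i}V_{l,i}\,y_{l,i}(t),
\qquad
h_t^{l+1}=z_t^l+\frac{Z_{l,3}\big[\mathrm{silu}(Z_{l,1}\bar z_t^l)\odot Z_{l,2}\bar z_t^l\big]}{\sqrt{d\,d_{\rm ff}}}.
$$

Here $Q,K,V$ are $p\times d$ matrices, $O$ is $d\times p$, and the MLP has $d_{\rm ff}$ units. The rotary matrix $R_\sigma$ rotates coordinate plane $k$ by the angle $\sigma b^{-2k/p}$, for $0\le k<p/2$. The output logit of token $a$ is $\langle w_a,\bar h_t^L\rangle$.

**Assumption 1 (Random upper blocks).** All entries of $Q_{l,i}$, $K_{l,i}$, $V_{l,i}$, $d\cdot O_{l,i}$, $Z_{l,1},Z_{l,2},Z_{l,3}$ and $w_a$ are independent standard Gaussians. Moreover, $4$ divides $p$, $d\le d_{\rm ff}\le 8d$, and $b\ge\max\{3,\,20T^2\log b\}$.

This is the usual initialization with variance one over the fan-in, after dividing the residual stream by $\sqrt d$. Thus $\|\mathbf v\|$ measures relative norm.

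**Circuits.** A circuit of depth $D$, width $W$ and weight $B\ge5$ has $D$ layers of at most $W$ gates. Each gate has an offset $j\in\{0,\dots,T\}$ and a pre-activation $X(s)$ for $s\ge1$. Its value at position $t$ is

$$g(t)=\mathbb 1\{t-j\ge1\text{ and }X(t-j)>0\}.$$

In the first layer, $X(s)=\langle\varphi,e_s\rangle-\theta$ with $2\|\varphi\|+|\theta|\le B$. In later layers, $X(s)=\sum_k\beta_kg_k(s)-\theta$, where the $g_k$ belong to the preceding layer, $\beta_k\in\mathbb Z$, $\theta\in\mathbb Z+\frac12$, and $\sum_k|\beta_k|+|\theta|\le B$. We set $X(0)=0$.

**Assumption 2 (Admissible text).** For a fixed unit vector $\pi$ and all $t\ge0$,

$$\tfrac12\le\|e_t\|\le2,\qquad \big|\langle\pi,e_t\rangle-\mathbb 1\{t=0\}\big|\le\eta .$$

In addition, $|X(s)|\ge\frac12$ for every first-layer gate and every $s\ge1$.

For example, suppose we steer unit token embeddings $E_a$ whose pairwise inner products have absolute value at most $\eta\le\frac14$. Let $\pi$ be the start embedding. A *token circuit* has first-layer gates $(\varphi,\theta)=(2E_a,1)$ or $(0,-\frac12)$. These test, respectively, whether $x_{t-j}=a$ and whether $t-j\ge1$. Every text is admissible for a token circuit.

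### 2.3 Phase I: Compiling a Circuit into the Steering Vector

Fix a strength $\delta\in(0,1]$. Add two gates with zero weights and offset $0$ to each circuit layer: "off", with $\theta=\frac12$, and "on", with $\theta=-\frac12$. Assign the gates of layer $l$ to distinct heads of block $l$. Head $1$ of block $0$ will always attend to the start token. We call all these heads *programmed*, and denote their number by $S\le HL$.

Define

$$
\mathbf u_{l,i}=H\,O_{l,i}V_{l,i}\pi,\qquad
\mathbf r_{l,k}=\mathbf u_{l,\rm off}-\mathbf u_{l,k},\qquad
\mathbf n=\sqrt{\|e_0\|^2+\delta^2}\;\mathbf u_{0,1}-\pi .
$$

The vector $\mathbf r_{l,k}$ will read gate $k$ of layer $l$, and $\mathbf n$ will read the indicator $\mathbb 1\{t\ge1\}$. The pre-activation of a gate in layer $l$ will be read by

$$
F=\begin{cases}\varphi-\langle\varphi,e_0\rangle\pi-\theta\,\mathbf n,&l=1,\\[2pt] \sum_k\beta_k\mathbf r_{l-1,k}-\theta\,\mathbf r_{l-1,\rm on},&l\ge2.\end{cases}
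$$

Let $P$ project onto the slowly rotating planes $k\ge p/4$. Put $J=I-2P$ and $\Lambda=200B\log b$. The target queries are

$$
\mathbf q_{0,1}=PK_{0,1}\pi,\qquad
\mathbf q_{l,i}=R_{-j}\big(K_{l,i}F+\Lambda JK_{l,i}\mathbf n\big)\quad(l\ge1),
$$

where $F$ and $j$ belong to the gate assigned to head $(l,i)$. These vectors are nonzero almost surely. The steering vector is

$$
\mathbf v=\frac{\delta}{\sqrt{Sd}}\sum_{(l,i)\text{ programmed}}Q_{l,i}^\top\,\bar{\mathbf q}_{l,i}. \tag{1}
$$

### 2.4 Phase II: Detection via a Linear Score

We pool and calibrate as in [1]. Let $\mathbf m(x)$ be the average of $h_t^l$ over $L-N<l\le L$ and over a set of positions $\mathcal I\subseteq\{1,\dots,T\}$ containing $T$. The score is $\mathcal S(x)=\langle\mathbf w,\bar{\mathbf m}(x)\rangle$. Up to scale, this is the S2D score with prototypes $\pm\bar{\mathbf w}$.

Given $n_2$ independent human texts, let $\hat\tau$ be the smallest threshold exceeded by at most an $\alpha$ fraction of their scores. The detector rejects when $\mathcal S(x)>\hat\tau$.

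## 3 Theoretical Analysis

Assumption 1 holds throughout. The symbols $c,C$ denote positive absolute constants. For a failure probability $\gamma\in(0,1)$, put

$$\lambda^2=10\log(dT|\mathcal V|/\gamma).$$

The proofs appear in Appendix A.

**Circuit Simulation.** Our main result shows that the frozen blocks evaluate the circuit at every position.

**Theorem 3.1 (Simulation).** *Consider a circuit with $D\le L-1$ and $W\le H-2$, and a text satisfying Assumption 2. Let $\varepsilon\in(0,1]$, and suppose*

$$
\eta\le\frac{c\,\varepsilon}{BL^2\log b},\qquad
\frac{C\,HBL^4\lambda^2\log b}{\varepsilon\sqrt d}\le\delta\le1. \tag{2}
$$

*With probability at least $1-\gamma$, the vector (1) has norm at most $2\delta$, and every last-layer gate $g_k$ satisfies*

$$
\big|A^{-1}\langle\mathbf r_{D,k},h_t^l\rangle-g_k(t)\big|\le\varepsilon
\qquad(1\le t\le T,\ \ D<l\le L).
$$

*Here $A=1/\|h_0^D\|\in[1/(12L),4]$ does not depend on the text. Furthermore, $\mathbf v\sim\mathcal N(0,\delta^2I/d)$, independently of all weights other than the query matrices.*

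The failure probability enters (2) only through its logarithm. A union bound therefore covers exponentially many texts and circuits at polynomial cost. For a fixed text, the length also enters only through $\lambda$ and $\log b$.

**Remark (Vocabulary projection).** The vector (1) has the same law for every circuit and is independent of the unembedding. Its largest cosine with a vocabulary direction is thus at the chance level, about $\sqrt{2\log|\mathcal V|/d}$. For the dimensions of Llama-3-8B this equals $0.076$, and [1] measures $0.074$. We do not claim that their vector uses our mechanism. The theorem shows that such a measurement is compatible with a vector that encodes an entire circuit.

**Control through the Frozen Unembedding.** One additional block removes the need to choose a readout.

**Theorem 3.2 (Next-token control).** *Assume the conditions of Theorem 3.1 with $\varepsilon=1$, $D\le L-2$, $B\ge W+1$ and $H\ge CL^4\lambda^2$. Suppose the last-layer gates are indexed by tokens, and exactly one of them, with index $a(t)$, fires at each $t\ge1$. There is a steering vector, depending on the weights and circuit but not on the text, such that with probability at least $1-\gamma$ we have $\|\mathbf v\|\le2\delta$ and*

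$$
\langle w_{a(t)},\bar h_t^L\rangle\ \ge\ \max_{a\ne a(t)}\langle w_a,\bar h_t^L\rangle+c\sqrt H/L^2\qquad(1\le t\le T).
$$

**Necessary Steering Strength.** The converse covers every small vector, including vectors chosen with full knowledge of the weights and the text.

**Theorem 3.3 (Weak steering has little effect).** *Fix a text with $\|e_t\|\ge\frac12$ for all $t$, and suppose $p\ge CL^2\lambda^4$. Let $\delta>0$ satisfy*

$$\Delta:=(CH\lambda^3)^{L+1}\,\delta\sqrt d\le1 .$$

*With probability at least $1-\gamma$, simultaneously for all $\|\mathbf v\|\le\delta$, steering changes every hidden state by at most $\Delta$ in norm. It also changes every attention logit and output logit by at most $\Delta$.*

In this regime, a unit readout that separates the steered averages $\mathbf m(x)$ with margin above $\Delta$ already separates the unsteered ones. Combining the last two theorems identifies the critical exponent.

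**Corollary 3.4 (Sharp exponent).** *Steer token embeddings drawn independently and uniformly from the unit sphere. Fix $L\ge3$ and $\xi>0$, and let $d\to\infty$. Suppose $T,|\mathcal V|,\log d\le n$, that $n^4\le H\le d^{o(1)}$, and that $\log b\le d^{o(1)}$. With probability tending to one, the following statements hold.*

1. *If $\xi<\frac12$, take any next-token rule computed by a token circuit of depth at most $L-2$ and width and weight at most $n$. Some $\|\mathbf v\|\le d^{-\xi}$ makes the model assign probability $1-o(1)$ to the prescribed token after every nonempty prefix of length at most $T$.*
2. *If $\xi>\frac12$, no $\|\mathbf v\|\le d^{-\xi}$ changes the next-token distribution after any such prefix by more than $o(1)$ in total variation.*

**Type-I and Type-II Errors.** Let $\mathcal C$ be the class of tests $\chi:\mathcal V^T\to\{0,1\}$ computed from the one-hot encoding by an ordinary layered threshold circuit of depth at most $L-N-2$, width $W$ and weight $B$. Assume $L\ge N+3$ and $T|\mathcal V|\le W\le H-3$.

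**Corollary 3.5 (Detection).** *Use the embeddings of Corollary 3.4, and suppose $(HBL\log(bd/\gamma))^C/\sqrt d\le\delta\le1$. With probability at least $1-\gamma$, every $\chi\in\mathcal C$ admits $\|\mathbf v\|\le2\delta$ and $\mathbf w$ such that*

$$\mathbb 1\{\mathcal S(x)>0\}=\chi(x)\quad\text{for all }x\in\mathcal V^T.$$

*On this event, take any $\mathbb P_0,\mathbb P_1$ and $\alpha\in[\varepsilon_2,1)$, where $\varepsilon_2=\sqrt{\log(2/\gamma)/(2n_2)}$. For some such pair $(\mathbf v,\mathbf w)$, with probability at least $1-\gamma$ over calibration,*

$$
\mathbb P_0(\mathcal S>\hat\tau)\le\alpha+\varepsilon_2,\qquad
\mathbb P_1(\mathcal S\le\hat\tau)\le\min_{\chi\in\mathcal C:\ \mathbb P_0(\chi=1)\le\alpha-\varepsilon_2}\mathbb P_1(\chi=0).
$$

This benchmark consists of tests on the raw text. If it contains the Neyman–Pearson test of level $\alpha-\varepsilon_2$, steering attains at least that test's power.

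**Remark (Comparison with full training).** Every decision problem solved by constant-depth, polynomial-width transformers with $O(\log T)$-bit fixed-point arithmetic has constant-depth, polynomial-size threshold circuits [23, Theorem 3.2]. By Corollary 3.5, each such classifier is reproduced by one steering vector and a linear readout in an untrained transformer of constant depth and polynomial width.

## 4 Discussion

In a wide random transformer, a steering vector can supply the whole decision rule while barely perturbing the layer where it is added. Successful steering therefore does not, by itself, show that the model had learned the relevant distinction. Likewise, close class means before steering do not limit what steering can express.

The results have three main limitations. The upper blocks are random, and our dimension requirements exceed those of current models, so the theorems do not describe a particular trained observer. The two norm bounds match in their exponent of $d$, but not in their dependence on heads and depth. Finally, we construct the vector from a known circuit. Appendix B explains why an efficient learning guarantee of the same generality is unlikely.

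## A Omitted Theoretical Details and Proofs

We write $x=y\pm z$ for $|x-y|\le z$. Auxiliary results are collected in Appendix A.5.

Each random estimate below is applied conditionally on variables independent of the Gaussian object being used, and fails with probability at most $Ce^{-\lambda^2}$. Since $H,L\le d$, each proof uses at most $Cd^4T^2|\mathcal V|^2$ estimates. By the choice of $\lambda$, they hold together with probability at least $1-\gamma$. We work on that event.

### A.1 Proof of Theorem 3.1

Put $\kappa=\lambda L/\sqrt p$ and $\zeta=\eta+\kappa$. Condition (2) gives

$$
\delta\sqrt p\ge C\sqrt H\,BL^4\lambda^2\log b,\qquad
\zeta\le\frac{c\,\varepsilon}{BL^2\log b}, \tag{3}
$$

where $C$ can be made as large, and $c$ as small, as needed. In particular, $p\ge CL^2\lambda^4$ and $p\ge6\log b$.

**Step 1: Decoupling the vector from the weights.** The target queries depend only on non-query weights. Conditional on those weights, the vectors $G_{l,i}=Q_{l,i}^\top\bar{\mathbf q}_{l,i}$ are independent standard Gaussians. Since $\mathbf v=\delta\sum G_{l,i}/\sqrt{Sd}$, this proves the last assertion of the theorem.

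We can therefore generate the model as follows. Draw the non-query weights, standard Gaussian vectors $G_{l,i}$, and standard Gaussian matrices $\tilde Q_{l,i}$, all independently. For programmed heads, set

$$
Q_{l,i}=\bar{\mathbf q}_{l,i}G_{l,i}^\top+(I-\bar{\mathbf q}_{l,i}\bar{\mathbf q}_{l,i}^\top)\tilde Q_{l,i}. \tag{4}
$$

For the other heads, set $Q_{l,i}=\tilde Q_{l,i}$. Conditional on the non-query weights, these are independent standard Gaussian matrices, so the joint law is correct.

Reveal all the $G_{l,i}$ first, which determines $\mathbf v$. Then reveal the blocks in order. Within a block, reveal the $K$ matrices, the $\tilde Q$ matrices, the $V$ matrices, the $O$ matrices, and finally $Z_1,Z_2,Z_3$.

A target query in block $l$ uses only its own key matrix and earlier blocks. Hence every matrix in this ordering is independent of the vectors to which the forward pass or the construction applies it.

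**Step 2: The residual stream.** Every attention or MLP output has the form $Z\mathbf y/\sqrt d$, where $Z$ is a standard Gaussian matrix revealed after $\mathbf y$, and $\|\mathbf y\|\le2$. For attention, $\mathbf y$ stacks the vectors $V_{l,i}y_{l,i}(t)/\sqrt d$, each of norm at most $2\sqrt{p/d}$. For the MLP, the bound is Lemma A.1(c).

By Lemma A.1, each output has norm at most $4$. Moreover, for each previously determined vector $f$ used below,

$$
|\langle f,\text{output}\rangle|\le4\lambda\|f\|/\sqrt d. \tag{5}
$$

There are $2L$ outputs at each position. Also, $\|\mathbf v\|\le2\delta$, and $|\langle f,\mathbf v\rangle|\le2\lambda\|f\|/\sqrt d$ for deterministic $f$. Taking $f=\bar e_t$, $f=\pi$ and $f=\varphi$ yields

$$
\tfrac14\le\|h_t^l\|,\|z_t^l\|\le12L,\qquad
\langle\pi,h_t^l\rangle=\mathbb 1\{t=0\}\pm C\zeta,\qquad
\langle\varphi,h_t^l\rangle=\langle\varphi,e_t\rangle\pm CB\kappa. \tag{6}
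$$

Now let $G$ belong to a programmed head. Its own summand in $\mathbf v$ contributes $\delta\|G\|^2/\sqrt{Sd}\ge0.9\,\delta\sqrt{p/L}$ to $\langle G,h_t^l\rangle$. The other summands and $e_t$ contribute at most $C\lambda$ in absolute value. By (5), the block outputs contribute at most $C\lambda L$. Thus (3) gives

$$
\langle G,h_t^l\rangle\ge\tfrac12\,\delta\sqrt{p/L}. \tag{7}
$$

**Step 3: What a head writes.** Let $A_l=1/\|h_0^l\|\in[1/(12L),4]$. By causality, it does not depend on the text. We claim that $\|\mathbf u_{l,i}\|\le4\sqrt H$ and

$$
\langle\mathbf u_{l,i},h_t^{l'}\rangle=A_l\,\mathrm{att}_{l,i}(t,0)\pm C\zeta\qquad(l'>l). \tag{8}
$$

Suppress the indices, and write $O=Z/d$, so that $\mathbf u=ZV\pi/p$. The norm bound follows from $\|V\pi\|\le2\sqrt p$ and Lemma A.1(b). Applying that lemma first to $Z$ and then to $V$ gives

$$
\langle\mathbf u,OVy\rangle=\frac{\langle ZV\pi,ZVy\rangle}{pd}
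=\frac{\langle V\pi,Vy\rangle}{p}\pm\frac{C\lambda}{\sqrt d}
=\langle\pi,y\rangle\pm\frac{C\lambda}{\sqrt p}.
$$

The remaining parts of $h_t^{l'}$ contribute at most $C\kappa$:

- The incoming state is independent of $Z$, so $|\langle\mathbf u,h_t^l\rangle|\le2\lambda\|V\pi\|\|h_t^l\|/p\le C\kappa$.
- The output matrices of the other heads in block $l$ are independent of $\mathbf u$ and of their own inputs. Applying (5) to their combined output gives $C\lambda/\sqrt p$.
- All subsequent outputs are covered by (5), and contribute at most $8\lambda L\|\mathbf u\|/\sqrt d\le C\kappa$.

Finally, (6) gives $\langle\pi,y_{l,i}(t)\rangle=A_l\,\mathrm{att}_{l,i}(t,0)\pm C\zeta$. This proves (8).

**Step 4: The attention logits.** The bound on $\|\mathbf u_{l,i}\|$ implies that

$$\|F\|+\Lambda\|\mathbf n\|\le M:=CB\sqrt H\log b$$

for every gate. Hence $\|\mathbf q\|\le2M\sqrt p$ for every programmed head.

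By (4), the logit of such a head from position $t$ to position $s$ is

$$
\Gamma_t\,\frac{\langle\mathbf q,R_{s-t}K\bar h_s^l\rangle}{p}\pm4\lambda,
\qquad
\Gamma_t=\frac{\sqrt p\,\langle G,\bar h_t^l\rangle}{\|\mathbf q\|}. \tag{9}
$$

Indeed, the part involving $\tilde Q$ is conditionally a centered Gaussian with standard deviation at most $\|K\bar h_s^l\|/\sqrt p\le2$. By (3), (6) and (7),

$$
\Gamma_t\ge\frac{\delta\sqrt p}{48ML^{3/2}}\ge C_0L^2\lambda^2, \tag{10}
$$

where $C_0$ is as large as needed.

Set $\rho(\sigma)=\operatorname{tr}(R_\sigma)/p$ and $\psi(\sigma)=\operatorname{tr}(JR_\sigma)/p$. Both are even and bounded by one in absolute value. For a gate head, put $\sigma=s-t+j$. Since $K$ is independent of $F$, $\mathbf n$ and $h_s^l$, Lemma A.1(b) gives

$$
\frac{\langle\mathbf q,R_{s-t}K\bar h_s^l\rangle}{p}
=\rho(\sigma)\langle F,\bar h_s^l\rangle+\Lambda\psi(\sigma)\langle\mathbf n,\bar h_s^l\rangle\pm\frac{C\lambda M}{\sqrt p}. \tag{11}
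$$

For head $(0,1)$, the same estimate holds with main term $p^{-1}\operatorname{tr}(PR_{s-t})\langle\pi,\bar h_s^0\rangle$.

We record a consequence. Suppose that, for all $s\le t$, the main term equals $\nu(s)\pm C\Lambda\zeta$, and that

$$
\nu(s^*)-\nu(s)\ge\frac1{288L^2}\qquad\text{for all }s\ne s^*. \tag{12}
$$

The logits divided by $\Gamma_t$ differ from $\nu$ by at most $C\Lambda\zeta+C\lambda M/\sqrt p+4\lambda/\Gamma_t$. By (3) and (10), this is at most a quarter of the gap in (12). Therefore

$$
\mathrm{att}(t,s^*)\ge1-T\exp\!\Big(-\frac{\Gamma_t}{576L^2}\Big)\ge1-Te^{-\lambda^2}\ge1-\kappa. \tag{13}
$$

**Step 5: The first block.** For head $(0,1)$, (6) allows us to take

$$\nu(s)=\frac{\operatorname{tr}(PR_{s-t})}{p}\cdot\frac{\mathbb 1\{s=0\}}{\|h_s^0\|}.$$

Lemma A.2 gives $\nu(0)\ge1/(48L)$, while $\nu(s)=0$ for $s\ge1$. So (13) holds with $s^*=0$, and (8) gives $\langle\mathbf u_{0,1},h_t^l\rangle=A_0\pm C\zeta$ for $l\ge1$.

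Also, $A_0^{-2}=\|e_0+\mathbf v\|^2=\|e_0\|^2+\delta^2\pm C\kappa$. Together with (6), this yields

$$
\langle\mathbf n,h_t^l\rangle=\mathbb 1\{t\ge1\}\pm C\zeta\qquad(l\ge1). \tag{14}
$$

**Step 6: Induction over the circuit.** We prove that each gate head places weight at least $1-\kappa$ on position $t-j$ when $g(t)=1$, and on position $0$ when $g(t)=0$. By (8), this statement for layer $l$ implies

$$
\langle\mathbf r_{l,k},h_t^{l'}\rangle=A_l\,g_k(t)\pm C\zeta\qquad(l'>l,\ t\ge0). \tag{15}
$$

Consider a gate in layer $l$. We have

$$\langle F,h_s^l\rangle=A'X(s)\pm CB\zeta\qquad(s\ge0).$$

For $l=1$, this holds with $A'=1$ by (6) and (14). For $l\ge2$, it holds with $A'=A_{l-1}$ by (15) for the preceding layer. In view of (11) and (14), we may take

$$
\nu(s)=\frac{\rho(s-t+j)\,A'X(s)+\Lambda\,\psi(s-t+j)\,\mathbb 1\{s\ge1\}}{\|h_s^l\|}.
$$

There are three cases.

- If $s=0$, then $\nu(s)=0$.
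- If $s\ge1$ and $s\ne t-j$, Lemma A.2 bounds the numerator by $4B-5B\le-1$. Thus $\nu(s)\le-1/(12L)$.
- If $s=t-j\ge1$, the numerator is $A'X(s)$. Thus $\nu(s)$ has the sign of $X(s)$, and $|\nu(s)|\ge1/(288L^2)$.

Hence (12) holds at the required position, and (13) completes the induction. The attention error returns to $\kappa$ at every layer, so the constants do not grow with depth.

Finally, divide (15) for $l=D$ by $A_D$. The error is at most $CL\zeta\le\varepsilon$, by (3). ∎

### A.2 Proof of Theorem 3.2

Pad the circuit with identity gates so that $D=L-2$. Suppress the index of the last block, and define

$$\xi_{i,a}=\langle w_a,O_iV_i\pi\rangle .$$

Program all $H$ heads of this block. Head $i$ receives the gate with offset $0$ and pre-activation

$$X(s)=\tfrac12-\sum_a\mathbb 1\{\xi_{i,a}>0\}\,g_a(s),$$

where the sum runs over the output gates. Its weight is at most $B$. The head should therefore attend to the start token exactly when $\xi_{i,a(t)}>0$. Define $\mathbf v$ by (1), including these heads.

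The targets still depend only on non-query weights, so (4) applies. In the last block, change the order of revelation to

1. the $w_a$, the $O_i$ and the $V_i\pi$;
2. the $K_i$, and then the $\tilde Q_i$;
3. the restrictions of the $V_i$ to $\pi^\perp$;
4. the MLP.

The earlier blocks are unaffected. The attention estimates for the last block also remain valid, because its gates are determined before its keys.

Fix $t$, write $a^*=a(t)$, and decompose $y_i=y_i(t)$ as $\langle\pi,y_i\rangle\pi+y_i^\perp$. Then

$$\langle\pi,y_i\rangle=A_{L-1}\mathbb 1\{\xi_{i,a^*}>0\}\pm C\zeta .$$

For every token $a$,

$$
\langle w_a,h_t^L\rangle=\sum_i\xi_{i,a}\langle\pi,y_i\rangle+\langle w_a,h_t^{L-1}\rangle+\sum_i\langle O_i^\top w_a,V_iy_i^\perp\rangle+\langle w_a,\text{MLP output}\rangle .
$$

Lemma A.1 gives $\|w_a\|\le2\sqrt d$ and $1/(4\sqrt H)\le\|O_i^\top w_a\|\le4/\sqrt H$. The second term is at most $24\lambda L$ in absolute value, since $w_a$ is independent of $h_t^{L-1}$. The third is conditionally a centered Gaussian of variance at most $16$, so it is at most $8\lambda$. The fourth is at most $8\lambda$ by (5).

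Given $w_a$ and the $O_i$, the $\xi_{i,a}$ are independent centered Gaussians with standard deviations $\|O_i^\top w_a\|$. Gaussian concentration and $H\ge C\lambda^2$ give

$$
\sum_i(\xi_{i,a})_+\ge\frac{\sqrt H}{4\sqrt{2\pi}}-8\lambda\ge\frac{\sqrt H}{20},
\qquad
\sum_i|\xi_{i,a}|\le5\sqrt H .
$$

Let $f=\sum_i\mathbb 1\{\xi_{i,a^*}>0\}O_iV_i\pi$. The concatenation of the $O_i$ has operator norm at most $3/\sqrt d$, so $\|f\|\le6$. For $a\ne a^*$, the vector $f$ is independent of $w_a$, and hence

$$\Big|\sum_i\xi_{i,a}\mathbb 1\{\xi_{i,a^*}>0\}\Big|=|\langle w_a,f\rangle|\le12\lambda .$$

Combining these bounds with (3) and $H\ge CL^4\lambda^2$ gives

$$
\langle w_{a^*}-w_a,h_t^L\rangle\ge\frac{\sqrt H}{240L}-C\zeta\sqrt H-C\lambda L\ge\frac{\sqrt H}{480L}.
$$

Finally, $\|V_iy_i\|\le\|V_i\pi\|+\|V_iy_i^\perp\|\le4\sqrt p$. The last attention output therefore has norm at most $12$, and $\|h_t^L\|\le30L$. Dividing by this norm proves the theorem. ∎

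### A.3 Proof of Theorem 3.3

Operator-norm bounds alone lose a power of $d$ at each attention layer. We instead track the Gaussian width $\omega$, defined in Appendix A.5, of the set of reachable states. For a quantity $f(\mathbf v)$, write $\omega[f]=\omega(\{f(\mathbf v):\|\mathbf v\|\le\delta\})$.

Let $\omega_l=\max_t\omega[h_t^l]$, so that $\omega_0\le\delta\sqrt d$. We show by induction that

$$\omega_{l+1}\le CH\lambda^3\,\omega_l. \tag{16}$$

Since $\Delta\le1$, all widths in this induction stay below an absolute constant that can be taken as small as needed. The reachable sets entering each sublayer are independent of that sublayer's weights.

**Step 1: Normalization.** The argument for the lower bound in (6), applied with $\mathbf v=0$, shows that all unsteered states have norm at least $\frac14$. A set has diameter at most three times its width. So, whenever the width is at most $1/24$, all steered states have norm at least $\frac18$. Normalization is $16$-Lipschitz on this region, which gives $\omega[\bar h_t^l]\le16\omega_l\le1$.

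**Step 2: Attention.** By Lemma A.3, steering changes each attention logit of block $l$ by at most $C\lambda\omega_l$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so each attention row changes by at most $C\lambda\omega_l$ in $\ell_1$.

For a fixed head and position, write

$$
y(\mathbf v)=\sum_s\big[\mathrm{att}(t,s;\mathbf v)-\mathrm{att}(t,s;0)\big]\bar h_s^l(\mathbf v)+\sum_s\mathrm{att}(t,s;0)\,\bar h_s^l(\mathbf v).
$$

The second sum has width at most $16\omega_l$. For a standard Gaussian vector $G$, the first has width at most

$$C\lambda\omega_l\cdot\mathbb E_G\max_s\sup_{\mathbf v}|\langle G,\bar h_s^l(\mathbf v)\rangle|\le C\lambda^2\omega_l .$$

Here we used that each of the $2(T+1)$ functions $G\mapsto\sup_{\mathbf v}\pm\langle G,\bar h_s^l(\mathbf v)\rangle$ is $1$-Lipschitz and has mean at most one.

Since $\|O_{l,i}V_{l,i}\|_{\rm op}\le9$, summing over heads gives $\omega[z_t^l]\le CH\lambda^2\omega_l$.

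**Step 3: The MLP.** Step 1 also applies to $z_t^l$, so $\omega[\bar z_t^l]\le1$. By Gaussian concentration, every coordinate of $Z_{l,1}\bar z_t^l$ and $Z_{l,2}\bar z_t^l$ lies in $[-3\lambda,3\lambda]$, simultaneously for all $\|\mathbf v\|\le\delta$.

The map $(x,y)\mapsto\mathrm{silu}(x)y$ is $C\lambda$-Lipschitz on this square. The three MLP matrices have operator norms at most $C\sqrt d$. Thus $z_t^l\mapsto h_t^{l+1}$ is $C\lambda$-Lipschitz on the reachable set, which proves (16).

**Step 4: Conclusion.** Hidden states change by at most $3\omega_l$, and attention logits by at most $C\lambda\omega_l$.

For the output logits, consider $\sup_{\mathbf v}\pm\langle w_a,\bar h_t^L(\mathbf v)-\bar h_t^L(0)\rangle$. As a function of $w_a$, it has mean at most $16\omega_L$ and Lipschitz constant at most $48\omega_L$. It is therefore at most $C\lambda\omega_L$. By (16), all these bounds are at most $\Delta$. ∎

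### A.4 Proofs of the Corollaries

Independent uniform embeddings have pairwise inner products at most $C\lambda/\sqrt d$ in absolute value, except with probability $C|\mathcal V|^2e^{-\lambda^2}$. The first condition in (2) then follows from the second.

There are $|\mathcal V|^T$ texts. The logarithm of the number of token circuits of depth at most $L$, width $W$ and weight $B$ is at most $CLW\big(W\log B+\log(T|\mathcal V|)\big)$.

**Proof of Corollary 3.4.** Take a union bound over all texts and circuits, with total failure probability $O(1/d)$. This requires $\lambda^2=O(n^2\log n)=o(H)$.

If $\xi<\frac12$, Theorem 3.2 applies with $\delta=d^{-\xi}/2$ and $B=n+1$. The logit gap is $\Omega(n^2)$, while $|\mathcal V|\le n$. So the prescribed token has probability $1-o(1)$.

If $\xi>\frac12$, Theorem 3.3 applies with $\delta=d^{-\xi}$ and $\Delta=d^{1/2-\xi+o(1)}$. The Lipschitz bound for softmax gives the second statement. ∎

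**Proof of Corollary 3.5.** Given $\chi\in\mathcal C$, build a token circuit as follows.

1. The first layer tests for each token at each offset $0,\dots,T-1$. At position $T$, these gates give the one-hot encoding of the text.
2. One further first-layer gate has offset $T-1$ and $(\varphi,\theta)=(0,-\frac12)$. It fires only at $t=T$. Copy it through the later layers.
3. Evaluate the circuit for $\chi$ with offset $0$.
4. Finish with the gates $g_+(t)=\mathbb 1\{t=T,\ \chi(x)=1\}$ and $g_-(t)=\mathbb 1\{t=T,\ \chi(x)=0\}$.

This circuit has depth $D\le L-N$ and width at most $H-2$. Apply Theorem 3.1 with $\varepsilon=1/(4T)$, and take a union bound over texts and circuits. The assumed lower bound on $\delta$ implies (2). For $\mathbf w=\mathbf r_{D,+}-\mathbf r_{D,-}$, we obtain

$$A^{-1}\langle\mathbf w,\mathbf m(x)\rangle=\frac{2\chi(x)-1}{|\mathcal I|}\pm\frac1{2T}.$$

Since $|\mathcal I|\le T$, the score has the required sign.

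Now choose the test $\chi$ attaining the minimum in the statement. By the Dvoretzky–Kiefer–Wolfowitz inequality [25], with probability at least $1-\gamma$ the empirical and true null distribution functions of $\mathcal S$ differ by at most $\varepsilon_2$ everywhere. This gives the Type-I bound. It also shows that at most an $\alpha$ fraction of calibration scores are positive. Hence $\hat\tau\le0$, and the detector rejects whenever $\chi=1$. ∎

### A.5 Useful Lemmas

We use the following standard facts [24]. Here $G$ is a standard Gaussian vector and $Z$ is a standard Gaussian $k\times k'$ matrix. For a bounded set $\mathcal A$, put $\omega(\mathcal A)=\mathbb E\sup_{x\in\mathcal A}\langle G,x\rangle$ and $\mathrm{rad}(\mathcal A)=\sup_{x\in\mathcal A}\|x\|$.

- **Concentration.** An $\ell$-Lipschitz function of $G$ is within $2\lambda\ell$ of its mean, except with probability $2e^{-2\lambda^2}$. Also, $\mathbb E\|Z\|_{\rm op}\le\sqrt k+\sqrt{k'}$.
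- **Hanson–Wright.** We have $|G^\top UG-\operatorname{tr}U|\le C(\lambda\|U\|_F+\lambda^2\|U\|_{\rm op})$, except with probability $2e^{-\lambda^2}$.
- **Width.** Gaussian width is translation invariant and subadditive, and $\operatorname{diam}(\mathcal A)\le3\omega(\mathcal A)$. By the Sudakov–Fernique inequality, an $\ell$-Lipschitz image of $\mathcal A$ has width at most $\ell\,\omega(\mathcal A)$.
- **Chevet.** We have $\mathbb E\sup_{x\in\mathcal A,y\in\mathcal B}\langle Zx,y\rangle\le C[\omega(\mathcal A)\,\mathrm{rad}(\mathcal B)+\omega(\mathcal B)\,\mathrm{rad}(\mathcal A)]$.

**Lemma A.1.** *Fix vectors $x,y$. Each statement below fails with probability at most $Ce^{-\lambda^2}$.*

*(a) $|\langle G,x\rangle|\le2\lambda\|x\|$.*

*(b) If $k\ge C\lambda^2$ and $\|U\|_{\rm op}\le1$, then*

$$\langle UZx,Zy\rangle=\operatorname{tr}(U)\langle x,y\rangle\pm C\lambda\sqrt k\,\|x\|\|y\|.$$

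*In particular, $\|Zx\|^2=(1\pm0.1)\,k\|x\|^2$.*

*(c) If $\|x\|=1$, $C\lambda^4\le k\le e^{\lambda^2}$, and $Z'$ is an independent copy of $Z$, then $\|\mathrm{silu}(Zx)\odot Z'x\|\le2\sqrt k$.*

*Proof.* Part (a) is Gaussian concentration.

For (b), apply Hanson–Wright to the entries of $Z$. The quadratic form has matrix $U\otimes yx^\top$. Its Frobenius norm is at most $\sqrt k\|x\|\|y\|$, and its operator norm is at most $\|x\|\|y\|$.

For (c), let $U$ be diagonal with entries $\mathrm{silu}((Zx)_i)^2\le(Zx)_i^2$. By (b) and a union bound over coordinates, $\operatorname{tr}U\le2k$ and $\|U\|_{\rm op}\le4\lambda^2$. Hence $\|U\|_F\le3\lambda\sqrt k$. Hanson–Wright applied to $Z'x$ bounds the squared norm by $2k+C(\lambda^2\sqrt k+\lambda^4)\le4k$. ∎

**Lemma A.2.** *Under Assumption 1, suppose $p\ge6\log b$. Then $\rho(0)=1$ and $\psi(0)=0$. Moreover, $\operatorname{tr}(PR_\sigma)/p\ge\frac14$ for $|\sigma|\le T$, and*

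$$\psi(\sigma)\le-\frac1{40\log b}\qquad(1\le|\sigma|\le T).$$

*Proof.* Let $\Sigma_{\rm fast}$ and $\Sigma_{\rm slow}$ be the sums of $\frac2p\big(1-\cos(\sigma b^{-2k/p})\big)$ over $k<p/4$ and $k\ge p/4$, respectively. Then

$$\psi(\sigma)=\Sigma_{\rm slow}-\Sigma_{\rm fast},\qquad \operatorname{tr}(PR_\sigma)/p=\tfrac12-\Sigma_{\rm slow}.$$

The slow frequencies are at most $b^{-1/2}$, so $\Sigma_{\rm slow}\le T^2/(4b)\le1/(80\log b)$.

Let $1\le|\sigma|\le T$. The condition $|\sigma|b^{-2k/p}\in[\frac12,1]$ defines an interval of $k$ of length $p\log2/(2\log b)\ge2$. This interval lies in $[0,p/4)$, because $2T<\sqrt b$. It contains at least $p\log2/(4\log b)$ integers. Therefore

$$\Sigma_{\rm fast}\ge\frac{(1-\cos\frac12)\log2}{2\log b}\ge\frac3{80\log b},$$

and the claims follow. ∎

**Lemma A.3.** *Let $\mathcal A,\mathcal B$ be subsets of the unit sphere with widths at most $\omega_*\le1$, and fix $x_0\in\mathcal A$ and $y_0\in\mathcal B$. Let $Q,K$ be independent standard Gaussian $p\times d$ matrices, let $R$ be orthogonal, and suppose $p\ge\lambda^2$. Except with probability $Ce^{-\lambda^2}$,*

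$$\sup_{x\in\mathcal A,\,y\in\mathcal B}\big|\langle Qx,RKy\rangle-\langle Qx_0,RKy_0\rangle\big|\le C\lambda\omega_*\sqrt p .$$

*Proof.* Since $RK$ is standard Gaussian, we may take $R=I$. The difference equals $\langle Q(x-x_0),Ky\rangle+\langle Qx_0,K(y-y_0)\rangle$. By symmetry, it suffices to bound the first term.

The quantity $\mathrm{rad}(K\mathcal B)$ is $1$-Lipschitz in $K$, and has mean at most $C\sqrt p$ by Chevet's inequality. The quantity $\omega(K\mathcal B)=\mathbb E_G\sup_y\langle K^\top G,y\rangle$ is $\sqrt p$-Lipschitz in $K$, and has mean at most $\sqrt p\,\omega_*$. Concentration gives

$$\mathrm{rad}(K\mathcal B)\le C\sqrt p,\qquad\omega(K\mathcal B)\le C\lambda\sqrt p .$$

Condition on such a $K$. The set $\mathcal A-x_0$ has width at most $\omega_*$ and radius at most $3\omega_*$. By Chevet's inequality, $\sup_{x,y}\pm\langle Q(x-x_0),Ky\rangle$ has mean at most $C\lambda\omega_*\sqrt p$ for either sign. It is $C\omega_*\sqrt p$-Lipschitz in $Q$, so concentration finishes the proof. ∎

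## B Additional Theory

**Separation before Steering.** Let $x$ be uniform on $\{0,1\}^T$. For a nonempty $\mathcal U\subseteq\{1,\dots,T\}$, define the two classes by the parity of $\sum_{t\in\mathcal U}x_t$. The following is a standard dimension argument for parities; compare [26].

**Proposition B.1.** *For any $f:\{0,1\}^T\to\mathbb R^{d'}$, let $\mathrm{gap}_{\mathcal U}$ be the largest difference in class means among linear functions of $f$ with variance at most one. Then $\sum_{\mathcal U}\mathrm{gap}_{\mathcal U}^2\le4d'$.*

*Proof.* Let $f_1,\dots,f_k$, with $k\le d'$, be an orthonormal basis of the span of the centered coordinates of $f$. In terms of Fourier coefficients on the cube, $\mathrm{gap}_{\mathcal U}^2=4\sum_i\hat f_i(\mathcal U)^2$. Sum over $\mathcal U$ and apply Parseval's identity. ∎

Take $f$ to be all unsteered hidden states of an observer of polynomial size. For most $\mathcal U$, the gap is exponentially small in $T$.

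On the other hand, parity is the alternating sum of the gates $\mathbb 1\{\sum_{t\in\mathcal U}x_t\ge k\}$ over $k\ge1$. It therefore has a depth-two circuit of width and weight $O(T)$. By Corollary 3.5, a single random observer of polynomial size can, with high probability, be steered to classify each of these problems without error.

**Hardness of Learning the Vector.** Kearns and Valiant [27] prove the following, assuming that factoring Blum integers is intractable. For some constant depth, no polynomial-time algorithm weakly learns polynomial-size threshold circuits under every input distribution, even with an arbitrary efficiently evaluable hypothesis.

Suppose a polynomial-time procedure, given a random observer and labeled texts, achieved error at most $\frac12-1/\mathrm{poly}(T)$ whenever some steering vector and linear score had zero error. A circuit learner could sample the observer of Corollary 3.5 and run this procedure, contradicting their theorem. Under the same assumption, an efficient learning guarantee for steering in this architecture must therefore restrict the text distributions or the target tests.
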